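# Learning Mixtures of Separable Dictionaries by Convex Regularization: Sharp Thresholds and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many samples are needed for local identifiability when a dictionary of low separation rank is learned with the sum-trace-norm regularizer, a question left open by Ghassemi, Shakeri, Sarwate, and Bajwa. The answer is governed by the slope of the regularizer along the manifold of dictionaries with unit-norm atoms. For orthogonal dictionaries that are sums of $r\ge2$ Kronecker products of $N\ge3$ factors of size $q\times q$, the worst-case threshold is a fraction $(r-1+o(1))/q^2$ of the threshold with no regularizer. Accuracy $\rho$ thus requires order $q^{2N-2}\rho^{-2}$ samples, however the regularization parameter is chosen. For $r=1$ and small $\rho$, the correct order is only $q^2\rho^{-2}$. A convex modification of the regularizer attains this smaller order for every fixed $r$.

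## I. Introduction

An unstructured dictionary for tensor data has many parameters. Ghassemi et al. [1] reduce this number by modeling an $m\times p$ dictionary as a sum of $r$ Kronecker products of $N$ subdictionaries of sizes $m_n\times p_n$. Such a dictionary has *low separation rank* (LSR), and it is *Kronecker structured* (KS) when $r=1$. One of their two tractable formulations, the basis of their STARK algorithm, penalizes the sum of the trace norms of the unfoldings of the rearranged dictionary.

For this formulation, [1, Thm. 3] shows that order $mp^3\rho^{-2}$ samples give a local minimizer within distance $\rho$ of a KS dictionary. This bound shows no gain from the regularizer, and it does not cover $r\ge2$. The conclusion of [1] asks for an improvement and for an extension to LSR dictionaries. We determine how far each can go when the sparsity, the separation rank, and the order are fixed.

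### A. Main Contributions

Our first contribution is a threshold for each individual LSR dictionary. Let $L_0\asymp mp\rho^{-2}$ be the number of samples needed with no regularizer. Let $\beta$ be the largest rate at which the regularizer can decrease from the true dictionary while the atoms keep unit norm. When $\beta$ is bounded away from zero, Theorems 1 and 2 place the threshold at
$$\frac{\beta^2}{\big(\sum_n\sqrt{m_np_n}\big)^2}\,L_0 .$$
This is asymptotically exact for tight frames, and exact up to an explicit bounded factor otherwise. Below the threshold, no value of the regularization parameter gives a local minimizer within distance $\rho$.

Our second contribution is an explicit family of orthogonal dictionaries that asymptotically attains the largest possible slope.

Our third contribution is a bound proportional to the number of parameters, together with a matching lower bound. It holds for the sum-trace-norm when $r=1$, and for a convex reverse Huber regularizer for every $r$. For orthogonal dictionaries with $q\times q$ factors and small $\rho$, the results are as follows.

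| Regularizer | Dictionary | Bound in [1] | This work |
|---|---|---|---|
| Sum-trace-norm | $r=1$ | $O(q^{4N}\rho^{-2})$ | $\Theta(q^2\rho^{-2})$ |
| Sum-trace-norm | $r\ge2$, worst case | none | $(r-1+o(1))L_0/q^2\asymp q^{2N-2}\rho^{-2}$ |
| Reverse Huber | any fixed $r$ | none | $\Theta(q^2\rho^{-2})$ |

### B. Relation to Prior Work

Gribonval et al. [2] established local identifiability for unstructured dictionaries. We borrow their closed form for the loss under sign recovery and their comparison of objective values on a sphere. Shakeri et al. gave minimax lower bounds [3] and identifiability guarantees [4] for KS dictionaries. The lower bound in [3] assumes Gaussian noise and, at our noise variance, has order $\rho^{-2}\sum_nm_np_n$. Since it applies to all estimators, it cannot detect the inefficiency of a particular regularizer.

In tensor recovery from Gaussian measurements, Tomioka et al. [5] gave upper bounds for the sum-trace-norm. Mu et al. [6], building on Oymak et al. [7], showed that it is suboptimal at every fixed rank, including rank one. Our lower bound uses their idea that the subgradients lie in a narrow cone. The axis of their cone is the target itself. That direction is normal to our constraint set, so their bound does not transfer, and its analogue here is false for $r=1$.

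Oymak and Hassibi [8] express the exact risk of convex Gaussian denoising through the subdifferential. Here the loss and the constraint are nonconvex and the gradient is not Gaussian. The main new step is Lemma 4, which shows that one number, the slope, determines the leading error despite the $p$ column constraints.

Romera-Paredes and Pontil [9] used a Frobenius norm bound to tighten the convex relaxation of tensor rank. The reverse Huber function is due to Owen [10]. On a sphere it differs by a constant from Zhang's minimax concave penalty [11], which was designed to remove shrinkage bias.

### C. Organization

Section II states the model. Section III establishes the threshold for the sum-trace-norm, and Section IV treats the parametric rate. Section V concludes. The lemmas are proved in Appendices A and B.

## II. Preliminaries and Problem Statement

**Notation and Definitions:** Let $m=\prod_nm_n$ and $p=\prod_np_n$, and put
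$$\nu_n=m_np_n,\qquad \nu=\sum_n\nu_n,\qquad \Lambda=\sum_n\sqrt{\nu_n}.$$
The columns of $D$ are $d_j$, and $D_J$ is the submatrix of columns indexed by $J$. The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm tr}$. The set of $m\times p$ matrices with unit-norm columns is $\mathcal D$. Its members that are sums of at most $r$ products $\bigotimes_nX_n$, with $X_n\in\mathbb R^{m_n\times p_n}$, form $\mathcal K^{N,r}$. The cumulative coherence is $\mu_s(D)=\max_{|J|\le s,\,j\notin J}\|D_J^Td_j\|_1$.

The rearrangement in [1] is the linear isometry that sends $\bigotimes_nX_n$ to the outer product of the vectors $\mathrm{vec}(X_n)$. We write $X^{(n)}$ for the mode-$n$ unfolding of the rearranged $X$, which has $\nu_n$ rows. Its rank is the least number of Kronecker products, of a mode-$n$ factor with a factor on the remaining modes, that sum to $X$. The sum-trace-norm and the injective norm are
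$$g(X)=\sum_n\|X^{(n)}\|_{\rm tr},\qquad \|X\|_{\rm inj}=\max_{\|X_n\|_F=1}\Big\langle X,\bigotimes_nX_n\Big\rangle .$$
Note that $g(X)\le\Lambda\|X\|_F$. We denote one-sided directional derivatives by $g'(D;V)$.

**Dictionary Learning Setup:** Given samples $y_1,\dots,y_L$, define
$$f_y(D)=\min_u\tfrac12\|y-Du\|_2^2+\lambda\|u\|_1,\qquad F_Y(D)=\frac1L\sum_lf_{y_l}(D).$$
The regularized problem of [1] is
$$\min_{D\in\mathcal D}\ F_Y(D)+\lambda_1g_1(D), \tag{1}$$
with $g_1=g$ unless stated otherwise. We say that (1) *succeeds at radius $\rho$* if it has a local minimizer within Frobenius distance $\rho>0$ of the true dictionary $D^0$.

**Generative Model:** The samples are independent copies of $y=D^0x^0+\epsilon$. We fix $N\ge3$, $r$, $s$, $K$, $\lambda>0$, $\sigma_\epsilon>0$, and the law of a symmetric random variable $x$ with $4\lambda\le|x|\le K$. Constants $C,c>0$ depend only on these. Limits are taken along sequences of instances with $q\to\infty$, and "w.h.p." means with probability tending to one.

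**Assumption 1 (Coefficients).** The support $J$ of $x^0$ is a uniformly random $s$-subset of $\{1,\dots,p\}$. Given $J$, the nonzero entries are independent copies of $x$.

**Assumption 2 (Noise).** The noise is independent of $x^0$ and satisfies $\mathbb E\epsilon=0$, $\mathbb E\epsilon\epsilon^T=(\sigma_\epsilon^2/m)I$, and $\|\epsilon\|_2\le\lambda/4$.

**Assumption 3 (Dictionary).** We have $q\le m_n\le p_n\le Kq$, $D^0\in\mathcal K^{N,r}$, $\mu_s(D^0)\le1/4$, and $\|D^0\|_2\le K$.

These assumptions hold throughout. For large $q$ they imply Assumptions 1–3 of [1]. They also give $m\asymp p\ge q^3$ and $\Lambda\asymp q$. Define
$$\kappa=\frac sp\,\mathbb E\big[|x|(|x|-\lambda)\big],\qquad v=s\,\mathbb E(|x|-\lambda)^2\,\big(\sigma_\epsilon^2+(s-1)\lambda^2\big),$$
$$L_0=\frac{v}{\kappa^2\rho^2},\qquad \chi=\frac{\sigma_\epsilon^2+(s-1)\lambda^2\,m\|D^0\|_2^2/p}{\sigma_\epsilon^2+(s-1)\lambda^2}.$$
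Then $1\le\chi\le K^2$, with $\chi=1$ if $D^0$ is a tight frame or $s=1$.

As in [1] and [2], the $\ell_1$ penalty limits the resolution. We set $\rho_0=0$ if $D^0$ is orthogonal or $s=1$, and $\rho_0=p^{-1/2}$ otherwise. When $p\ge2m$, the resolution limit in [1] also has order $p^{-1/2}$. Finally, $\varsigma$ is the smallest nonzero singular value among the unfoldings of $D^0$.

## III. Identifiability with the Sum-Trace-Norm

**Our Approach:** We work in the tangent space
$$T=\{H:\langle h_j,d_j^0\rangle=0\text{ for all }j\},$$
with orthogonal projection $P_T$. For $H\in T$ with $\|H\|_F<1$, set
$$D(H)=D^0+H+R(H),\qquad R(H)=D^0\,\mathrm{diag}\Big(\sqrt{1-\|h_j\|_2^2}-1\Big).$$
This is a chart of $\mathcal D$. Every $D\in\mathcal D$ with $\|D-D^0\|_F<1$ equals $D(H)$ for $H=P_T(D-D^0)$, and
$$\|H\|_F\le\|D(H)-D^0\|_F\le\|H\|_F(1+\|H\|_F).$$
Write $\Phi(H)=F_Y(D(H))$ and $G=\nabla\Phi(0)\in T$. We first estimate the loss, then study the regularizer, and finally compare the two through first-order optimality.

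### A. Local Behavior of the Loss

Let $\Omega$ be the union of the $L$ supports. Let $n_{\max}$ be the largest number of supports that contain any one index.

**Lemma 1.** *There is $c_0>0$ such that $\Phi$ is smooth on $\|H\|_F\le c_0$ and the following hold there.*

*(a) The columns of $\nabla\Phi(H)$ outside $\Omega$ vanish, $\|\nabla^2\Phi(H)\|_2\le Cn_{\max}/L$, and $\mathbb En_{\max}\le C(L/p+\log p)$.*

*(b) If $L\ge p\log p$ and $\rho\le c_0$, then*
$$\mathbb E\sup_{\|H\|_F\le\rho}\|\nabla^2\Phi(H)-\kappa I\|_2\le C\kappa\Big(\rho+p^{-1/2}+\sqrt{p\log p/L}\Big).$$

**Lemma 2.** *The gradient $G$ has the following properties.*

*(a) We have $\|\mathbb EG\|_F\le C\kappa\rho_0$ and $\mathbb E\|G-\mathbb EG\|_F^2\le C/L$. For every fixed $X$, $\mathrm{Var}\langle G,X\rangle\le C\|X\|_F^2/(p^2L)$.*

*(b) There is a random matrix $\bar G$ with $\|G-\bar G\|_F=O_P(\kappa\rho_0+(pL)^{-1/2})$. If $L\to\infty$, then $\|\bar G\|_F^2=(1+o_P(1))v/L$.*

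*(c) If $L/(q^4\log q)\to\infty$, then*
$$\|\bar G^{(n)}\|_2^2\le(1+o_P(1))\frac{\chi v}{\nu_nL},\qquad \|\bar G\|_{\rm inj}=o_P\Big(\frac1{q\sqrt L}\Big).$$

*(d) If $D^0$ is orthogonal, $L\ge p^2$, and $\mathcal S\subseteq T$ is a deterministic subspace with $\dim\mathcal S\to\infty$, then $\|P_{\mathcal S}G\|_F^2\ge c\dim\mathcal S/(p^2L)$ w.h.p.*

*Remark.* Suppose $\rho\to0$, $\rho_0=o(\rho)$, and $L\ge p\log^2p$. Then the Hessian is $(1+o_P(1))\kappa I$ and $\|G\|_F=(1+o_P(1))\sqrt{v/L}+o_P(\kappa\rho)$. Hence $L_0$ is the threshold for success when $\lambda_1=0$.

### B. The Slope of the Regularizer

Let $U_n\Sigma_nV_n^T$ be the compact singular value decomposition of $[D^0]^{(n)}$, and put $\mathcal P_nX=(I-U_nU_n^T)X^{(n)}(I-V_nV_n^T)$. The subdifferential of the trace norm [12] gives
$$g'(D^0;X)=\sum_n\Big(\langle U_nV_n^T,X^{(n)}\rangle+\|\mathcal P_nX\|_{\rm tr}\Big). \tag{2}$$

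**Definition 1.** The *slope* of $D^0$ is
$$\beta=\max\{-g'(D^0;V):V\in T,\ \|V\|_F\le1\}.$$
We fix a maximizer $V_*$.

By convexity,
$$g(D^0+H)\ge g(D^0)-\beta\|H\|_F\qquad\text{for all }H\in T. \tag{3}$$

**Lemma 3.** *(a) The slope satisfies*
$$\beta\le\sum_n\big(r-\|[D^0]^{(n)}\|_{\rm tr}^2/p\big)^{1/2}\le N\sqrt{r-1}.$$

*(b) If $\|D-D^0\|_F\le\rho$, then $g'(D;V_*)\le-\beta+\sqrt{8N\Lambda\rho/\varsigma}$.*

*(c) If $\|H\|_F\le1/2$, then $g(R(H))\le C\|H\|_F^2$, and the derivative of $R$ satisfies $g(R'(H)[V])\le C\|H\|_F\|V\|_F$.*

The next lemma shows that (3) survives a linear perturbation $W$. The perturbation may have Frobenius norm of order $q$, whereas $\beta$ is bounded.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $\zeta=\zeta(\eta,N,r,K)>0$ with the following property. If $\|W\|_{\rm inj}\le\zeta$ and $\sqrt{\nu_n}\,\|W^{(n)}\|_2\le(1-\eta)\Lambda$ for all $n$, then*
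$$g(D^0+H)\ge g(D^0)+\langle W,H\rangle-(\beta+\eta)\|H\|_F\qquad\text{for all }H\in T.$$

We also record the first-order condition. Suppose that the objective of (1) at $D(H+tV)$ is at least its value at $D=D(H)$ for all small $t>0$. Since $g'(D;\cdot)$ is sublinear and bounded by $g$, Lemma 3(c) gives
$$\langle\nabla\Phi(H),V\rangle+\lambda_1\big(g'(D;V)+C\|H\|_F\|V\|_F\big)\ge0. \tag{4}$$

### C. Sample Complexity for Dictionary Identifiability

**Theorem 1.** *Fix $\eta>0$. Suppose $\rho_0=o(\rho)$, $\rho\le1/\log q$, $\varsigma\ge q$, and $\beta>\eta$. If $L\to\infty$ and*
$$L\le\frac{(\beta-\eta)^2}{\Lambda^2}\,L_0,$$
*then w.h.p. there is no $\lambda_1\ge0$ for which (1) succeeds at radius $\rho$.*

*Proof.* We first eliminate $\lambda_1$. Let $D(H)$ be a local minimizer within distance $\rho$. Taking $V=-\nabla\Phi(H)$ in (4) gives
$$\|\nabla\Phi(H)\|_F\le\lambda_1(\Lambda+C\rho).$$
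Taking $V=V_*$ and using Lemma 3(b) gives $\langle\nabla\Phi(H),V_*\rangle\ge\lambda_1(\beta-o(1))$. Therefore
$$\langle\nabla\Phi(H),V_*\rangle\ge\frac{\beta-o(1)}{\Lambda}\,\|\nabla\Phi(H)\|_F, \tag{5}$$
where the $o(1)$ term depends on neither $H$ nor $\lambda_1$. We show that w.h.p. (5) fails on the whole ball $\|H\|_F\le\rho$.

Put $a=\sqrt{v/L}/\Lambda$. The hypothesis on $L$ reads $\kappa\rho\le(\beta-\eta)a$, so $\kappa\rho_0=o(a)$. Lemma 2(a) and (b) then give
$$\langle G,V_*\rangle=o_P(a),\qquad \|G\|_F=(1+o_P(1))\Lambda a .$$

Suppose first that $L\ge p\log^2p$. By Lemma 1(b), $\|\nabla\Phi(H)-G\|_F\le(1+o_P(1))\kappa\rho$ uniformly on the ball. The left side of (5) is thus at most $(\beta-\eta+o_P(1))a$. The right side is at least $(\beta-o_P(1))a$, so (5) fails w.h.p.

Now suppose that $L<p\log^2p$. Lemma 1(a) gives $n_{\max}=O_P(\log^2p)$. We also have $n_{\max}=O_P(\sqrt L)$. For $L\ge p$ this follows from the previous bound. For $L<p$ it holds because the expected sum of the squared counts of the indices is at most $sL+s^2L^2/p$. Hence
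$$\|\nabla\Phi(H)-G\|_F\le Cn_{\max}\rho/L=o_P(\Lambda a),$$
and the right side of (5) is again at least $(\beta-o_P(1))a$. This difference of gradients is supported on $\Omega$, and $\mathbb E\|(V_*)_\Omega\|_F^2\le sL/p$. Consequently,
$$\langle\nabla\Phi(H)-G,V_*\rangle=O_P\big(\log^2p/\sqrt{pL}\big)=o_P(a).$$
The left side of (5) is then $o_P(a)$, so (5) fails w.h.p. in this case too. ∎

**Theorem 2.** *Fix $\eta\in(0,1)$ and let $\alpha=\eta/(2N\sqrt r+4)$. Suppose $\rho_0=o(\rho)$ and $\rho\le1/\log q$. If*
$$L\ge\chi\,\frac{(\beta+\eta)^2}{\Lambda^2}\,L_0,$$
*then w.h.p. (1) succeeds at radius $\rho$ with $\lambda_1=(1+\alpha)\sqrt{\chi v/L}/\Lambda$.*

*Proof.* Put $a=\sqrt{\chi v/L}/\Lambda$, so that $(\beta+\eta)a\le\kappa\rho$. The hypotheses imply $L\ge c\eta^2p^2q^{-2}\log^2q$. This is of larger order than both $p\log p$ and $q^4\log q$. By Lemma 2(c), w.h.p. the matrix $W=-\bar G/\lambda_1$ satisfies the hypotheses of Lemma 4 with parameter $\alpha/3$.

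Let $H$ minimize $\Phi(H)+\lambda_1g(D(H))$ over $\|H\|_F\le\rho/(1+\rho)$, and let $D=D(H)$. It suffices to show that $H$ is an interior point. Suppose that it lies on the boundary. Convexity and Lemma 3(c) give
$$g'(D;-H)\le g(D-H)-g(D)\le g(D^0)-g(D^0+H)+C\rho\|H\|_F .$$
Apply (4) with $V=-H$, followed by Lemma 4:
$$\langle\nabla\Phi(H),H\rangle\le\langle\bar G,H\rangle+\lambda_1(\beta+\alpha+C\rho)\|H\|_F .$$
By Lemma 1(b), the left side is at least $\langle G,H\rangle+(1-o_P(1))\kappa\|H\|_F^2$. The choice of $\alpha$ ensures $(1+\alpha)(\beta+\alpha)\le\beta+\eta/2$. Dividing by $\|H\|_F$, we obtain
$$(1-o_P(1))\kappa\rho\le\|G-\bar G\|_F+(\beta+\eta/2+o(1))a .$$
Lemma 2(b) gives $\|G-\bar G\|_F=o_P(\kappa\rho+a)$. This contradicts $(\beta+\eta)a\le\kappa\rho$ w.h.p. ∎

### D. The Worst Case

*Example 1.* Let $m_n=p_n=q=2^t$ with $t\ge r$. Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\mathrm{diag}(1,-1)$. For $k\le r$, set
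$$\Gamma_k=Z^{\otimes(k-1)}\otimes S\otimes I_2^{\otimes(t-k)},\qquad S_k=I_2^{\otimes(k-1)}\otimes S\otimes I_2^{\otimes(t-k)}.$$
These matrices are symmetric and square to $I$. The $\Gamma_k$, which are the Jordan–Wigner matrices, anticommute, and the $S_k$ commute. Also $\langle\Gamma_k,\Gamma_l\rangle=\langle S_k,S_l\rangle=q\delta_{kl}$. Hence
$$\Gamma(w)=\sum_{k=1}^rw_k\,\Gamma_k\otimes S_k^{\otimes(N-1)}$$
satisfies $\Gamma(w)^T\Gamma(w)=\|w\|_2^2I$.

Take $D^0=\Gamma(w)$ for a unit vector $w$ with positive entries. This dictionary is orthogonal and satisfies Assumption 3. Every unfolding has singular values $\sqrt p\,w_k$, and $U_nV_n^T=\Gamma(\mathbf 1)^{(n)}/\sqrt p$.

The vector $u=\mathbf 1-\|w\|_1w$ is tangent to the unit sphere at $w$. Since $\Gamma$ maps that sphere into $\mathcal D$, we have $\Gamma(u)\in T$. Moreover, $\|\Gamma(u)\|_F=\sqrt p\,\|u\|_2$, and (2) gives $g'(D^0;-\Gamma(u))=-N\sqrt p\,\|u\|_2^2$. Since $\|u\|_2^2=r-\|w\|_1^2$, the bound in Lemma 3(a) is attained:
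$$\beta=N\sqrt{r-\|w\|_1^2}. \tag{6}$$

**Corollary 1.** *Let $r\ge2$, $m_n=p_n=q=2^t$, and $\rho\le1/\log q$. Fix $\eta\in(0,1)$.*

*(i) If $L\ge(r-1+\eta)L_0/q^2$, then for every orthogonal $D^0\in\mathcal K^{N,r}$, w.h.p. (1) succeeds at radius $\rho$ for a suitable $\lambda_1$.*

*(ii) If $L\to\infty$ and $L\le(r-1-\eta)L_0/q^2$, then there is an orthogonal $D^0\in\mathcal K^{N,r}$ for which w.h.p. (1) fails at radius $\rho$ for all $\lambda_1\ge0$ simultaneously.*

*Proof.* Here $\chi=1$, $\rho_0=0$, and $\Lambda=Nq$. Part (i) follows from Theorem 2 and Lemma 3(a). For part (ii), take $w_2=\dots=w_r=q^{-1/2}$ in Example 1. Then $\varsigma=\sqrt{p/q}\ge q$, and $\beta\to N\sqrt{r-1}$ by (6). Apply Theorem 1. ∎

*Remark.* Weighting the modes does not help in Example 1. Nonnegative weights with sum $N$ preserve the bound $g\le Nq\|\cdot\|_F$, the derivative along $-\Gamma(u)$, and Lemma 3(b) and (c). Inequality (5) is therefore unchanged.

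## IV. Identifiability at the Parametric Rate

### A. A Growth Condition

The loss in Section III arises because $g$ can decrease at first order along $\mathcal D$. We now consider regularizers that cannot, in the following sense. For some $\tau\ge1$ and all $D=D^0+X\in\mathcal D$,
$$g_1(D)-g_1(D^0)\ge\sum_n\|\mathcal P_nX\|_{\rm tr}-\frac N{2\tau}\|X\|_F^2. \tag{7}$$
Define the *reverse Huber regularizer* through the singular values $\sigma_i$ of the unfoldings:
$$g_\tau(D)=\sum_{n,i}h_\tau\big(\sigma_i(D^{(n)})\big),\qquad h_\tau(t)=\begin{cases}t,&t\le\tau,\\ (t^2+\tau^2)/(2\tau),&t>\tau.\end{cases}$$
For $\tau=\sqrt p$, it coincides with $g$ on $\mathcal D$.

**Lemma 5.** *(a) The function $g_\tau$ is convex, and it satisfies (7) whenever $1\le\tau\le\varsigma$. In particular, if $D^0$ is KS, then $g$ satisfies (7) with $\tau=\sqrt p$.*

*(b) There is a subspace $\mathcal M$, determined by $D^0$, such that $\dim\mathcal M\le r\nu+r^N$ and $\|X-P_{\mathcal M}X\|_F\le\sum_n\|\mathcal P_nX\|_F$ for all $X$.*

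### B. Sample Complexity

**Theorem 3.** *Let $g_1$ be continuous and satisfy (7). For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$ and the fixed model parameters, such that the following holds. If $q\ge C_\delta$, $C_\delta\rho_0\le\rho\le1/C_\delta$, and*
$$L\ge C_\delta\Big(\frac{r\nu}{\rho^2}+p\log p+\frac{p^2}{\tau^2}\Big),$$
*then with probability at least $1-\delta$, (1) succeeds at radius $\rho$ with $\lambda_1=\kappa\tau/(8N)$.*

*Proof.* Since $\kappa\asymp1/p$, Lemma 2(a) gives
$$\mathbb E\|G\|_F^2\le C\kappa^2\Big(\rho_0^2+\frac{p^2}L\Big),\qquad \mathbb E\|P_{\mathcal M}G\|_F^2\le C\kappa^2\Big(\rho_0^2+\frac{r\nu}L\Big).$$
Apply Markov's inequality to these bounds and to Lemma 1(b). For large $C_\delta$, with probability at least $1-\delta$,
$$\|G\|_F\le\lambda_1,\qquad \|P_{\mathcal M}G\|_F<\frac{\kappa\rho}{16},\qquad \nabla^2\Phi\succeq\frac\kappa2I\ \text{ on }\|H\|_F\le\rho .$$
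Let $D=D^0+X\in\mathcal D$ with $\|X\|_F=\rho$, and let $H=P_TX$. Then $\|H\|_F^2\ge\rho^2/2$ and $\langle G,H\rangle=\langle G,X\rangle$. By Lemma 5(b),
$$F_Y(D)-F_Y(D^0)\ge\frac{\kappa\rho^2}8-\rho\|P_{\mathcal M}G\|_F-\lambda_1\sum_n\|\mathcal P_nX\|_F .$$
Adding $\lambda_1$ times (7) shows that the objective at $D$ exceeds that at $D^0$ by at least $\kappa\rho^2/16-\rho\|P_{\mathcal M}G\|_F>0$. The minimum over the compact $\rho$-ball in $\mathcal D$ is therefore attained in its interior. ∎

For a KS dictionary and the sum-trace-norm, this replaces the bound $mp^3\rho^{-2}$ of [1] by $\nu\rho^{-2}+p\log p$ in our model. The order of the coefficient of $\rho^{-2}$ cannot be reduced.

**Proposition 1.** *Let $D^0$ be orthogonal, and let $g_1$ be any function of the singular values of the unfoldings. There is $c>0$ such that, if $p^2\le L\le c\nu\rho^{-2}$, then w.h.p. (1) fails at radius $\rho$ for all $\lambda_1\ge0$.*

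*Proof.* Let $\mathcal S=\{(\Theta\otimes I)D^0:\Theta^T=-\Theta\in\mathbb R^{m_1\times m_1}\}$. This is a subspace of $T$ of dimension $\binom{m_1}2\asymp\nu$. The maps $D\mapsto(e^{t\Theta}\otimes I)D$ preserve both $\mathcal D$ and $g_1$. A local minimizer $D=D(H)$ within distance $\rho$ therefore satisfies $\langle\nabla\Phi(H),(\Theta\otimes I)D\rangle=0$.

Since $\|\Theta\|_2\le\|(\Theta\otimes I)D^0\|_F$, this implies $\|P_{\mathcal S}\nabla\Phi(H)\|_F\le\rho\|\nabla\Phi(H)\|_F$. The hypotheses force $\rho\to0$. By Lemmas 1(b) and 2(b), w.h.p. $\|\nabla\Phi(H)-G\|_F\le2\kappa\rho$ and $\|G\|_F\le C\kappa$. Hence $\|P_{\mathcal S}G\|_F\le C\kappa\rho$, which contradicts Lemma 2(d) when $c$ is small. ∎

### C. Discussion

The threshold for the sum-trace-norm is not determined by the singular values of the unfoldings.

*Example 2.* Let $Q_1,\dots,Q_r$ be diagonal $0/1$ matrices with sum $I_q$ and traces $w_k^2q>0$. Take
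$$D^0=\sum_kQ_k\otimes S_k^{\otimes(N-1)}.$$
This dictionary is orthogonal. Its rearranged tensor differs from that of $\Gamma(w)$ only by an orthogonal map in the first mode. Now, however, each $U_nV_n^T$ is the unfolding of $D^0\mathrm{diag}(a_j)$ with $0<a_j\le1/\varsigma$. For $D^0+X\in\mathcal D$ we have $\langle d_j^0,x_j\rangle=-\|x_j\|_2^2/2$. Thus (2) shows that $g$ satisfies (7) with $\tau=\varsigma$.

For $w=(\sqrt3/2,1/2)$ and small $\rho$, the sum-trace-norm therefore needs order $q^2\rho^{-2}$ samples in Example 2 and order $q^{2N-2}\rho^{-2}$ samples in Example 1. The reverse Huber regularizer with $\tau=\sqrt p/2$ needs order $q^2\rho^{-2}$ in both.

That regularizer requires a lower bound on $\varsigma$, but not the value of $r$. Its proximal step at level $t$ maps each singular value $\sigma$ of an unfolding to $\min\{(\sigma-t)_+,\ \sigma/(1+t/\tau)\}$, so it costs the same as soft thresholding.

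## V. Conclusion

The sum-trace-norm guarantee of [1] can be improved to the parametric rate for KS dictionaries. This improvement does not extend to any $r\ge2$: for orthogonal dictionaries, the worst-case saving over no regularization is only a factor $(1+o(1))q^2/(r-1)$. A convex reverse Huber regularizer restores the parametric rate.

Like the guarantees in [1], our results concern local minimizers and not the iterates of an algorithm. It remains open to treat growing sparsity and to find the exact constant when $\chi>1$.

## Appendix A: Proofs of the Lemmas on the Loss

We use the matrix Bernstein inequality [13, Thm. 6.1.1]. Let $Z_l$ be independent, centered $a\times b$ matrices with $\|Z_l\|_2\le R$. If both $\sum_l\mathbb EZ_lZ_l^T$ and $\sum_l\mathbb EZ_l^TZ_l$ have norm at most $w$, then
$$\mathbb E\Big\|\sum_lZ_l\Big\|_2\le\sqrt{2w\log(a+b)}+\tfrac13R\log(a+b). \tag{8}$$

*Proof of Lemma 1.* Consider one sample, and let $z=\mathrm{sgn}(x_J^0)$. For small $c_0$, the matrix $D=D(H)$ satisfies $\mu_s(D)\le0.3$, and $\epsilon'=y-D_Jx_J^0$ has norm at most $\lambda/2$. Put
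$$M=D_J^TD_J,\qquad b=D_J^Ty,\qquad u=M^{-1}(b-\lambda z).$$
Since $\|M^{-1}\|_{\infty\to\infty}\le10/7$, we have $\|u-x_J^0\|_\infty\le15\lambda/7<4\lambda$. Hence $\mathrm{sgn}(u)=z$. The residual is
$$e=y-D_Ju=(I-D_JM^{-1}D_J^T)\epsilon'+\lambda D_JM^{-1}z .$$
It satisfies $D_J^Te=\lambda z$, and $|\langle d_i,e\rangle|\le\lambda/2+3\lambda/7<\lambda$ for $i\notin J$. These are the optimality conditions of the lasso, so
$$f_y(D)=\tfrac12\|y\|_2^2+\Psi(b,M),\qquad \Psi(b,M)=-\tfrac12(b-\lambda z)^TM^{-1}(b-\lambda z).$$

Thus $\varphi(H)=f_y(D(H))$ depends only on $H_J$. Its first three derivatives are bounded by $C$, because this is true of $\Psi$ and of the map $H_J\mapsto(b,M)$. Summing over the samples gives
$$\|\nabla^2\Phi(H)\|_2\le\frac{Cn_{\max}}L,\qquad \|\nabla^2\Phi(H)-\nabla^2\Phi(0)\|_2\le\frac{Cn_{\max}}L\|H\|_F. \tag{9}$$
Applying (8) to the centered diagonal indicator matrices of the supports bounds $\mathbb En_{\max}$. This proves (a).

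From now on, $M$, $b$, $u$, and $e$ are evaluated at $H=0$. For $V\in T$, let $A=D_J^0$ and $B=V_J$, and put
$$\omega^2=\|A^TB\|_F^2+\|B^T\epsilon\|_2^2,\qquad \gamma=\|M-I\|_F+\|A^T\epsilon\|_2,\qquad \bar u=x_J^0-\lambda z .$$
Then $u=\bar u+O(\gamma)$. Given $j\in J$, any other index lies in $J$ with probability at most $C/p$, and any other pair does so with probability at most $C/p^2$. Using $\|D^0\|_2\le K$, $\langle d_j^0,v_j\rangle=0$, and Assumption 2, we obtain
$$\mathbb E\omega^2\le C\|V\|_F^2/p^2,\qquad \mathbb E[\gamma^2\mid j\in J]\le C/p. \tag{10}$$

Let $Q=\mathrm{diag}(\|v_j\|_2^2)_{j\in J}$. Along $H=tV$, the derivatives at $t=0$ are
$$b'=B^Ty,\qquad M'=A^TB+B^TA,\qquad b''=-Qb,\qquad M''=2B^TB-QM-MQ .$$
The first two are $O(\omega)$. Since $\nabla_b\Psi=-u$ and $\nabla_M\Psi=uu^T/2$, the chain rule gives
$$\langle\nabla\varphi(0),V\rangle=-e^TBu=O(\omega), \tag{11}$$
$$\nabla^2\varphi(0)[V,V]=\|Bu\|_2^2+\lambda u^TQz+O(\omega^2).$$
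Replacing $u$ by $\bar u$ changes the last expression by $O(\gamma\|B\|_F^2)$. Moreover, $\mathbb E[\|B\bar u\|_2^2+\lambda\bar u^TQz]=\kappa\|V\|_F^2$. By (10),
$$\|\mathbb E\nabla^2\varphi(0)-\kappa I\|_2\le C\kappa p^{-1/2}.$$

The operator $\nabla^2\varphi(0)$ is bounded and acts only on the columns in $J$, so $\mathbb E(\nabla^2\varphi(0))^2\preceq(C/p)I$. For $L\ge p\log p$, (8) bounds the expected deviation of $\nabla^2\Phi(0)$ from its mean by $C\kappa\sqrt{p\log p/L}$. Together with (9), this proves (b). ∎

*Proof of Lemma 2.* We keep the notation above. The matrix $G$ is the average of $L$ independent copies of $\xi=\nabla\varphi(0)$. By (11), the columns of $\xi$ are $\xi_j=-u_j(e-\lambda z_jd_j^0)$ for $j\in J$, and zero otherwise.

*(a)* The two variance bounds follow from $\|\xi\|_F\le C$, (10), and (11). For the mean, direct multiplication gives
$$\mathbb E[eu^T\mid J]=\lambda A\big(\mathbb E|x|\,M^{-1}-\lambda M^{-2}\big).$$
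If $M=I$, each column is parallel to its atom, so $\mathbb E\xi=0$. In general, expand about $M=I$. Column $j$ is then a multiple of $d_j^0$, plus a fixed multiple of $\sum_{i\in J\setminus\{j\}}\langle d_i^0,d_j^0\rangle d_i^0$, plus $O(\gamma^2)$. Given $j\in J$, the middle sum has mean $\frac{s-1}{p-1}(D^0[D^0]^T-I)d_j^0$, whose norm is at most $C/p$. Hence $\|\mathbb E\xi_j\|_2\le C/p^2$ and $\|\mathbb E\xi\|_F\le Cp^{-3/2}$.

*(b)* Define $\bar\xi$ by
$$\bar\xi_j=-\bar u_j\Big(\epsilon+\lambda\sum_{i\in J\setminus\{j\}}z_id_i^0\Big)\qquad(j\in J),$$
with all other columns zero, and let $\bar G$ be its sample average. We have $\mathbb E\bar\xi=0$ and $\|\xi-\bar\xi\|_F\le C\gamma$. Thus $\mathbb E\|G-\bar G\|_F^2\le\|\mathbb E\xi\|_F^2+C/(pL)$. Independence of the signs gives $\mathbb E\|\bar\xi\|_F^2=v$ and
$$\mathbb E\bar\xi_j\bar\xi_j^T=\frac sp\,\mathbb E(|x|-\lambda)^2\Big(\frac{\sigma_\epsilon^2}mI+\lambda^2\frac{s-1}{p-1}\sum_{i\ne j}d_i^0[d_i^0]^T\Big)\preceq\frac{\chi v}{m(p-1)}I. \tag{12}$$
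Since $\bar\xi$ has at most $s$ nonzero columns, every $X$ satisfies
$$\langle\bar\xi,X\rangle^2\le s\sum_j\langle\bar\xi_j,x_j\rangle^2,\qquad \mathbb E\langle\bar\xi,X\rangle^2\le C\|X\|_F^2/p^2. \tag{13}$$

Consider any bounded, centered, i.i.d. vectors $\psi_l$ with $\mathbb E\|\psi_l\|^2=\mu$ and covariance at most $(C/p^2)I$. Expanding the square gives
$$\mathbb E\Big\|\sum_l\psi_l\Big\|^2=L\mu,\qquad \mathrm{Var}\Big\|\sum_l\psi_l\Big\|^2\le C\Big(L\mu+\frac{L^2\mu}{p^2}\Big). \tag{14}$$
Chebyshev's inequality, applied to the copies of $\bar\xi$, completes (b).

*(c)* Let $Z=\bar\xi^{(n)}$, and let $Y_j$ be the $m_n\times(m/m_n)$ unfolding of the column $\bar\xi_j$. View column indices as $N$-tuples. The matrix $ZZ^T$ consists of $p_n\times p_n$ blocks. Block $(a,b)$ is $\sum Y_jY_{j'}^T$, where the sum is over the $p/p_n$ pairs with $j_n=a$, $j_n'=b$, and all other coordinates equal.

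By (12), the mean of each diagonal block is at most $\frac p{p-1}\frac{\chi v}{\nu_n}I$. For $a\ne b$, a term is nonzero with probability at most $C/p^2$, so the mean of the block has Frobenius norm at most $C/(pp_n)$. The off-diagonal blocks together thus have norm at most $C/p=o(1/\nu_n)$. Therefore
$$\|\mathbb EZZ^T\|_2\le(1+o(1))\chi v/\nu_n .$$

Let $\Xi=\sum_lZ_l=L\bar G^{(n)}$, and write $\Xi\Xi^T=\sum_lZ_lZ_l^T+\Delta$, where $\Delta=\sum_{l\ne l'}Z_lZ_{l'}^T$. By (8), the expected deviation of the first sum from its mean is $o(L/q^2)$.

We bound $\Delta$ by the standard decoupling argument. For a uniformly random subset $\mathcal I$ of the samples, $\Delta=4\,\mathbb E_{\mathcal I}\sum_{l\in\mathcal I,\,l'\notin\mathcal I}Z_lZ_{l'}^T$. Jensen's inequality then gives $\mathbb E\|\Delta\|_2\le4\,\mathbb E\|\Xi\tilde\Xi^T\|_2$, where $\tilde\Xi$ is an independent copy of $\Xi$. Given $\tilde\Xi$, the $\nu_n\times\nu_n$ matrices $Z_l\tilde\Xi^T$ satisfy the hypotheses of (8) with $R=C\|\tilde\Xi\|_2$ and, by (13), $w=CL\nu_n\|\tilde\Xi\|_2^2/p^2$. Hence
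$$\mathbb E\|\Delta\|_2\le C\Big(\frac{q\sqrt{L\log q}}p+\log q\Big)\mathbb E\|\Xi\|_2=o\Big(\frac{\sqrt L}q\Big)\mathbb E\|\Xi\|_2 .$$
It follows that $\mathbb E\|\Xi\|_2^2\le CL/q^2+o(\sqrt L/q)\,\mathbb E\|\Xi\|_2$. Thus $\mathbb E\|\Xi\|_2=O(\sqrt L/q)$ and $\mathbb E\|\Delta\|_2=o(L/q^2)$. Markov's inequality gives the first claim of (c).

For the second claim, take a $1/(2N)$-net of the unit sphere in each mode. The injective norm is at most twice the maximum over the resulting $e^{O(q^2)}$ Kronecker products. Let $E_j$ be the sum of $\bar\xi_j\bar\xi_j^T$ over the samples. Applying (8) to the block diagonal matrix formed by the $E_j$, and using (12), gives $\mathbb E\max_j\|E_j\|_2\le C(L/p^2+\log p)$.

After symmetrization by random signs, each sum indexed by the net is conditionally sub-Gaussian. By (13), its variance proxy is at most $s\max_j\|E_j\|_2$. Therefore
$$\mathbb E\|\bar G\|_{\rm inj}\le\frac{Cq}L\sqrt{\frac L{p^2}+\log p}=o\Big(\frac1{q\sqrt L}\Big).$$

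*(d)* Here $M=I$ and $\mathbb E\xi=0$. Let $V\in T$ have unit norm. The part of $e^TBu$ that is odd under $x^0\mapsto-x^0$ equals
$$\epsilon^TB\bar u+O\big(\|A^T\epsilon\|_2\|A^TB\|_F\big).$$
The first term has second moment at least $c/p^2$, and the second has second moment at most $C/p^3$. Since the odd and even parts are orthogonal, $\mathbb E\langle\xi,V\rangle^2\ge c/p^2$ for large $q$. Now apply (14) and Chebyshev's inequality to the copies of $P_{\mathcal S}\xi$, for which $\mu\ge c\dim\mathcal S/p^2$. ∎

## Appendix B: Proofs of the Lemmas on the Regularizers

*Proof of Lemma 3.* *(a)* Every $V\in T$ is orthogonal to $D^0$. The component of $U_nV_n^T$ orthogonal to $[D^0]^{(n)}$ has squared norm at most $r-\|[D^0]^{(n)}\|_{\rm tr}^2/p\le r-1$. The claim follows from (2).

*(b)* Fix $n$ and drop it from the notation. Put $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$. For a perturbation $X$ of the unfolding $PQ^T$, put
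$$\dot P=XV\Sigma^{-1/2},\qquad \dot Q=(I-VV^T)X^TU\Sigma^{-1/2}.$$
Then $\|\dot P\|_F^2+\|\dot Q\|_F^2\le\|X\|_F^2/\varsigma$ and $\langle P,\dot P\rangle+\langle Q,\dot Q\rangle=\langle UV^T,X\rangle$. Moreover,
$$PQ^T+X=(P+\dot P)(Q+\dot Q)^T-\dot P\dot Q^T+\mathcal PX .$$
Apply the inequality $\|AB^T\|_{\rm tr}\le(\|A\|_F^2+\|B\|_F^2)/2$ to the first two terms, and sum over the modes. By (2), this gives
$$g(D^0+tV_*)\le g(D^0)-\beta t+Nt^2/\varsigma\qquad(t>0).$$
Since $g$ is convex and $\Lambda$-Lipschitz,
$$g'(D;V_*)\le\frac{g(D+tV_*)-g(D)}t\le-\beta+\frac{Nt}\varsigma+\frac{2\Lambda\rho}t .$$
Optimizing over $t$ proves the claim.

*(c)* The matrix obtained from $D^0$ by keeping a single column has unit Frobenius norm and is a sum of at most $r$ Kronecker products. Hence $g(D^0\mathrm{diag}(a_j))\le N\sqrt r\sum_j|a_j|$. For $R(H)$ we have $|a_j|\le\|h_j\|_2^2$, and for $R'(H)[V]$ we have $|a_j|\le2\|h_j\|_2\|v_j\|_2$. ∎

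*Proof of Lemma 4.* Put $\theta_n=\sqrt{\nu_n}/\Lambda$. These weights sum to one, and $\|W^{(n)}\|_2\le1/\theta_n\le NK$.

*Step 1: reduction to small trace norm.* We have
$$\langle W,H\rangle=\sum_n\theta_n\langle W^{(n)},H^{(n)}\rangle\le(1-\eta)g(H).$$
Since $H^{(n)}-\mathcal P_nH$ has rank at most $2r$, convexity and (2) give
$$g(D^0+H)-g(D^0)\ge g(H)-3N\sqrt r\,\|H\|_F .$$
The lemma follows unless $g(H)\le3N\sqrt r\,\|H\|_F/\eta$, which we now assume.

*Step 2: choice of a truncation level.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H^{(n)}$, padded with zeros. Let $t_n(k)=(\sum_{i>k}\sigma_i^2)^{1/2}$. Dyadic summation, as in Stechkin's inequality, gives $t_n(2^a)\le\sum_{b\ge a}2^{b/2}\sigma_{2^b}$. Hence
$$\sum_{a\ge1}2^{a/2}t_n(2^a)\le\frac1{1-2^{-1/2}}\sum_{b\ge1}2^b\sigma_{2^b}\le7\|H^{(n)}\|_{\rm tr}.$$
For any integer $\ell\ge1$, there is therefore $k\in\{2,4,\dots,2^\ell\}$ with
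$$\sqrt k\sum_nt_n(k)\le\frac{7g(H)}\ell\le\frac{21N\sqrt r}{\eta\ell}\|H\|_F. \tag{15}$$

Let $\Pi_n$ project onto the span of the columns of $U_n$ and the top $k$ left singular vectors of $H^{(n)}$. Its rank is at most $k+r$. Let $H_1$ be the result of applying $\Pi_n$ to $H$ in every mode $n$, and let $H_2=H-H_1$. Then $\|H_1\|_F\le\|H\|_F$ and $\|H_2\|_F\le\sum_nt_n(k)$.

*Step 3: the tail.* Put
$$\Pi_{-n}=\bigotimes_{n'\ne n}\Pi_{n'},\qquad B_n=(I-\Pi_n)H^{(n)}(I-\Pi_{-n}).$$
The projections fix $D^0$, and deleting the off-diagonal blocks of a matrix cannot increase its trace norm. Thus
$$g(D^0+H)\ge g(D^0+H_1)+\sum_n\|B_n\|_{\rm tr}. \tag{16}$$
Next, decompose
$$H_2^{(n)}=B_n+\Pi_nH_2^{(n)}(I-\Pi_{-n})+(I-\Pi_n)H_2^{(n)}\Pi_{-n}.$$
The second term has rank at most $k+r$ in mode $n$. The third has rank at most $k+r$ when unfolded in any other mode. Each therefore has inner product at most $NK\sqrt{k+r}\,\|H_2\|_F$ with $W^{(n)}$. Averaging with the weights $\theta_n$ gives
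$$\langle W,H_2\rangle\le\sum_n\|B_n\|_{\rm tr}+2NK\sqrt{k+r}\,\|H_2\|_F. \tag{17}$$

*Step 4: the head.* The matrix $H_1$ lies in the span of at most $(k+r)^N$ orthonormal Kronecker products. Hence
$$\langle W,H_1\rangle\le(k+r)^{N/2}\zeta\|H\|_F. \tag{18}$$

Inequality (3) does not apply directly to $H_1$, which need not lie in $T$. Its normal component is
$$H_3=H_1-P_TH_1=D^0\,\mathrm{ddiag}\big([D^0]^TH_1\big),$$
where $\mathrm{ddiag}$ keeps only the diagonal of a matrix. Since $H\in T$, we have $\|H_3\|_F\le\|H_2\|_F$.

Consider the number of Kronecker terms in the split of mode $n$ against the other modes. Transposition and $\mathrm{ddiag}$ do not increase this number, and it is submultiplicative under matrix products. Thus $H_3^{(n)}$ has rank at most $r^2(k+r)$, and $g(H_3)\le Nr\sqrt{k+r}\,\|H_2\|_F$. Applying (3) to $P_TH_1$ gives
$$g(D^0+H_1)\ge g(D^0)-\beta\|H\|_F-Nr\sqrt{k+r}\,\|H_2\|_F. \tag{19}$$

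Combining (15)–(19), we obtain
$$g(D^0+H)-g(D^0)-\langle W,H\rangle\ge-\Big(\beta+\frac C{\eta\ell}+(2^\ell+r)^{N/2}\zeta\Big)\|H\|_F,$$
where $C$ depends only on $N$, $r$, and $K$. Choose $\ell$, and then $\zeta$, so that each of the last two terms in parentheses is at most $\eta/2$. ∎

*Proof of Lemma 5.* *(a)* We have $h_\tau(t)=\max_{u\ge0}\{ut-\frac\tau2(u^2-1)_+\}$. By von Neumann's trace inequality,
$$\sum_ih_\tau(\sigma_i(A))=\max_Z\Big\{\langle Z,A\rangle-\frac\tau2\sum_i(\sigma_i(Z)^2-1)_+\Big\},$$
which is convex in $A$. Let $A=[D^0]^{(n)}$, whose nonzero singular values are at least $\tau$. The maximum is attained at $Z=A/\tau+Z'$ whenever $U_n^TZ'=0$, $Z'V_n=0$, and $\|Z'\|_2\le1$. Each such $Z$ is a subgradient, so
$$g_\tau(D^0+X)-g_\tau(D^0)\ge\frac N\tau\langle D^0,X\rangle+\sum_n\|\mathcal P_nX\|_{\rm tr}.$$
On $\mathcal D$ we have $\langle D^0,X\rangle=-\|X\|_F^2/2$, which gives (7). If $D^0$ is KS, then $\varsigma=\sqrt p$.

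*(b)* Let $\mathcal U_n$ and $\mathcal V_n$ be the ranges of $U_n$ and $V_n$. Then $\mathcal V_n\subseteq\bigotimes_{n'\ne n}\mathcal U_{n'}$. Split the tensor space into $2^N$ orthogonal blocks by choosing $\mathcal U_n^\perp$ for the modes in a set $\mathcal I$ and $\mathcal U_n$ for the others.

On such a block, the projection $\mathcal P_n$ is zero if $n\notin\mathcal I$. It is the identity if $n\in\mathcal I$ and $|\mathcal I|\ge2$. If $\mathcal I=\{n\}$, its kernel in the block is $\mathcal U_n^\perp\otimes\mathcal V_n$. Let $\mathcal M$ be the sum of $\bigotimes_n\mathcal U_n$ and these $N$ kernels. Then $\dim\mathcal M\le r^N+r\nu$ and $I-P_{\mathcal M}\preceq\sum_n\mathcal P_n$, which proves the claim. ∎
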